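# Linear Convergence for Regularized MAP Inference at a Nearly Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing the linear programming (LP) relaxation of MAP inference gives linear convergence to the regularized optimum, at the price of a bias. In the analysis of Meshi, Mahdavi and Schwing, relative bias $\epsilon$ leads to a bound of order at least $Mq/\epsilon$ on the number of iterations that halve the error. Here $q$ is the number of regions, and $M$ is the largest table size, which is exponential in the arity.

We give a different regularizer and a deterministic algorithm for it. On every factor graph with finite nonnegative scores and at most $d$ labels per variable, the relative bias is at most $\epsilon$, and the error bound halves every $O(\epsilon^{-1}\log^4(qd/\epsilon))$ sweeps, for arbitrary arities and degrees. A sweep is sequential and solves one local convex problem per region and per variable. The same rate holds on general region graphs, with $d$ the largest table size of a child region and a bias that depends on the dual optimum. Among deterministic price-based algorithms, $\Omega(1/\epsilon)$ sweeps are necessary to solve the LP to relative error $\epsilon$.

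## 1 Introduction

Finding the most probable assignment of a graphical model is NP-hard, and LP relaxations are a standard way to approximate it. The relaxations are large and their duals are not smooth, so solvers often optimize a regularized objective by local updates. Stronger regularization speeds up convergence but moves the optimum. A guarantee must therefore bound the rate and the bias together.

Meshi, Mahdavi and Schwing [1] obtained linear convergence by adding squared Euclidean norms to both the primal and the dual. At a fixed relative bias, their rate deteriorates with the number of regions and with the table size. The table size matters most for global factors. The cardinality factor in their segmentation experiment has $2^{22500}$ configurations.

In this paper we show that neither polynomial dependence is needed on factor graphs with finite nonnegative scores. We define an explicit objective with relative bias $\epsilon$ and optimize it at a linear rate, using $\tilde O(1/\epsilon)$ sweeps per halving. The notation $\tilde O$ hides powers of $\log(qd/\epsilon)$. Rounding then gives an exactly feasible LP solution of relative error $O(\epsilon)$ in $\tilde O(1/\epsilon)$ sweeps.

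The algorithm uses quadratic terms whose weights adapt at three levels: variables, labels and individual messages. As in [1], we count passes over the model. Our local problems are proximal steps, which cost more than a gradient evaluation, and we do not claim a nearly linear arithmetic running time.

## 2 Related Work

Accelerated gradient methods for the soft-max dual reach additive error $\alpha$ in $O(1/\alpha)$ iterations, with constants that depend on the model and on the norm of a dual optimum [2, 3]. Lee et al. [4] give explicit bounds for pairwise models with $m$ edges, namely $\tilde O(m^{9/2}/\alpha^2)$ block updates for fixed labels and score range. AD$^3$ [5] solves quadratic local problems similar to ours, and its $O(1/\alpha)$ bound also involves Euclidean norms of the solution.

Kolmogorov and Pock [6] obtain a better dependence on the accuracy from maximization oracles, and restarted primal-dual methods converge linearly to the LP optimum itself [7]. The constants in these results depend on geometric condition numbers of the instance. They are incomparable with our bounds and can be better at very high accuracy.

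Sherman [8] obtained nearly dimension-free $1/\epsilon$ rates for box-simplex games by letting the dual variables weight a quadratic term (see also [9]). The closest work to ours is that of Chen, Graur and Sidford [10]. They minimize a block-separable function plus a maximum of $m$ sums, using $m^{o(1)}/\epsilon$ convex minimizations per block. The dual of a factor graph relaxation contains a sum of such maxima, one per variable. Their linearly convergent solver for the smoothed problem has a cost exponential in an inverse smoothing parameter, whereas ours is nearly linear in it. Kolmogorov [11] analyzes cyclic block updates with linear oracles, at a width-dependent $1/\epsilon^2$ rate.

Several of our ingredients have known sources. With fixed weights, our basic iteration is Peaceman–Rachford splitting [12]. Doubling a scale after enough gain comes from unconstrained online learning [13]. Restarting with weights computed at the current point follows iterative refinement for $\ell_p$ regression [14]. Visiting blocks one at a time to control congestion is used in [10, 15]. The perspective terms in our penalty resemble dilated regularizers [16], and our rounding adapts the scale-and-complete procedure from optimal transport [17].

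## 3 Problem Formulation

A region graph consists of $q\ge2$ subsets $r$ of the variables, called regions, and a set of parent–child pairs $(r,c)$ with $c\subsetneq r$. It is a *factor graph* if the children of each non-singleton region are exactly its singletons. Region $r$ has a finite score $\theta_r(x_r)$. We assume $\theta_r\ge0$, which can be arranged by adding constants, and relative errors refer to these nonnegative scores. Let $\Theta=\sum_r\max\theta_r>0$.

Let $\Delta^\times$ be the set of tuples $\mu$ with one distribution $\mu_r$ per region, and let $\mu_{rc}$ be the marginal of $\mu_r$ on $c$. The relaxation is

$$f^*=\max_{\mu\in\mathcal M_L}f(\mu),\qquad f(\mu)=\mu^\top\theta,\qquad \mathcal M_L=\{\mu\in\Delta^\times:\ \mu_{rc}=\mu_c\text{ for all pairs }(r,c)\}.\tag{1}$$

Integral assignments are feasible, so $\Theta/q\le f^*\le\Theta$. By LP duality, $f^*$ is the minimum of

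$$g(\delta)=\max_{\mu\in\Delta^\times}\Big\{f(\mu)+\sum_{(r,c)}\delta_{rc}^\top(\mu_c-\mu_{rc})\Big\}.\tag{2}$$

Let $\delta^*$ be a minimizer, and let $h\ge\|\delta^*\|_2^2$. With primal weight $\gamma_0$ and dual weight $\lambda_0$, the objective of [1] has bias at most $(\gamma_0q+\lambda_0h)/2$ and condition number $1+q/(\gamma_0\lambda_0)$. For additive bias $\alpha$, this gives $O(1+q\sqrt h/\alpha)$ accelerated iterations per halving. The value used in [1] is $h=(4Mq\|\theta\|_\infty)^2$.

We call a region $c$ with at least one parent a *site*, and we call its configurations *labels*. Let $d\ge2$ bound the number of labels of a site. In a factor graph the sites are variables. Let $N(c)$ consist of $c$ and its parents. A *link* of $c$ is a pair $(r,a)$ with $r\in N(c)$ and $a$ a label.

The matrix $z_c(\mu)$ has one entry $z_{ra}=\mu_{rc}(a)$ per link, where $\mu_{cc}=\mu_c$. We use the dual pair of norms

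$$\|z\|=\sum_a\max_r|z_{ra}|,\qquad \|p\|_*=\max_a\sum_r|p_{ra}|.$$

Always $\|z_c(\mu)\|\ge1$, with equality exactly when all rows agree. If $\|z_c(\mu)\|\le1+\epsilon$, then any two rows are within total variation distance $\epsilon$.

## 4 Strong Convexity at Three Scales

We first define the objective (Section 4.1), then the algorithm (Section 4.2), and then state its rate (Section 4.3).

### 4.1 The Objective

Fix $0<\epsilon\le1/12$. Define $\gamma\in(0,1)$, $\Lambda$ and $\lambda$ by

$$\Lambda=\ln(qd/\gamma),\qquad 5\gamma\Lambda=\epsilon,\qquad \lambda=e^{-4}\Theta/q^2 .$$

Then $1\le\Lambda=O(\log(qd/\epsilon))$ and $\gamma\le1/60$. Let $\psi(\beta)=\beta^2+e^{(\beta-1)/\gamma}$. At each site define

$$\Phi(z)=\sum_a\ \min_{\rho_a\ge\gamma/d}\Big\{\rho_a+\gamma\rho_a\ln\rho_a+\frac\gamma q\sum_r\rho_a\,\psi\Big(\frac{z_{ra}}{\rho_a}\Big)\Big\},\qquad \Psi(z)=\lambda\gamma\, e^{(\Phi(z)-1)/\gamma}.\tag{3}$$

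The function $\Phi$ is a smoothed version of $\|z\|$, and $\Psi$ penalizes values above 1. Our objective is

$$f_\gamma^*=\max_{\mu\in\Delta^\times}f_\gamma(\mu),\qquad f_\gamma(\mu)=\mu^\top\theta-\sum_c\Psi(z_c(\mu)).\tag{4}$$

As in the soft-constrained primal of [1], only the simplex constraints remain. Write

$$\operatorname{gap}(\mu)=f_\gamma^*-f_\gamma(\mu),\qquad \mathcal S=\{\mu\in\Delta^\times:\operatorname{gap}(\mu)\le2\Theta\}.$$

The following guarantee is proved in Appendix A.

**Theorem 1 (bias).** *On every region graph with finite scores $\theta\ge0$, we have $\mathcal M_L\subseteq\mathcal S$, every $\mu\in\mathcal S$ satisfies $\|z_c(\mu)\|\le1+\epsilon$ at every site, and*

$$f^*-\epsilon\Theta/q\ \le\ f_\gamma^*\ \le\ f^*+\epsilon B,\qquad B:=\sum_{(r,c)}(\max\delta^*_{rc}-\min\delta^*_{rc})\le q\sqrt h .$$

*On a factor graph, every $\mu\in\mathcal S$ can be rounded in closed form to $\hat\mu\in\mathcal M_L$ with $f(\hat\mu)\ge f(\mu)/(1+\epsilon)$, and*

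$$(1-\epsilon)f^*\le f_\gamma^*\le(1+\epsilon)f^*.$$

### 4.2 Adaptive Quadratic Terms

The expression in braces in Eq. (3) is smooth and jointly convex in $(\rho_a,z)$, and it has a unique minimizer $\rho_a$. Hence $\Phi$ and $\Psi$ are convex and differentiable. For $z\ge0$, use this minimizer to define

$$\tau=\frac{\Psi(z)}\gamma,\qquad \beta_{ra}=\frac{z_{ra}}{\rho_a},\qquad w_{ra}=e^{(\beta_{ra}-1)/\gamma},\qquad \sigma_{ra}=\frac{1+2\gamma\beta_{ra}+w_{ra}}q .\tag{5}$$

The gradient $p=\nabla\Psi(z)$ has entries $p_{ra}=\tau(\sigma_{ra}-1/q)\ge0$. We call $\tau$, $\rho_a$ and $\sigma_{ra}$ the *scales* of the site, the label and the link.

**Optimization.** The algorithm runs in stages. A stage starts from a point $\mu$, at which each site computes $z=z_c(\mu)$, the gradient $p$ and the scales. These stay fixed during the stage. The site also keeps running scales $\hat\tau,\hat\rho_a,\hat\sigma_{ra}$, initially equal to $\tau,\rho_a,\sigma_{ra}$, and a *backlog* $b_{ra}$ per link, initially 0.

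Let $A=C_0\Lambda$ for a sufficiently large absolute constant $C_0\ge2$. For a quantity $y\ge0$ on link $(r,a)$, put $u=(y-z_{ra})/\hat\rho_a$ and $\bar u=\min\{u,3A\}$. The link has two price curves:

$$p^\uparrow(y)=p_{ra}+\hat\tau\hat\sigma_{ra}(2b_{ra}+\bar u)+\hat\tau(\bar u-2A)_+,\qquad p^\downarrow(y)=p_{ra}+\hat\tau\hat\sigma_{ra}(2b_{ra}-u).\tag{6}$$

There are two kinds of steps.

- In a **region step**, region $r$ chooses a distribution $\nu_r$ maximizing the concave function $\nu_r^\top\theta_r-\sum\int_0^y p^\uparrow$. The sum is over the links of $r$ at all its sites, and $y$ is the corresponding marginal probability of $\nu_r$. Each of these links then sets $b\leftarrow b+\bar u$.
- In a **site step**, the site chooses a matrix $y\ge0$ minimizing the strongly convex function $\Psi(y)-\sum_{r,a}\int_0^{y_{ra}}p^\downarrow$. Each of its links then sets $b\leftarrow b-u$.

A link earns *revenue* $(p^\uparrow(y)-p_{ra})(y-z_{ra})$ in a region step, and $-(p^\downarrow(y)-p_{ra})(y-z_{ra})$ in a site step. The revenue of a label or a site is the total revenue of its links.

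We refer to links, labels and sites as *units*. Each unit divides the stage into *periods*. A unit *overflows* when its revenue in the current period reaches its threshold:

$$A^2\hat\tau\hat\rho_a\hat\sigma_{ra}\ \text{ for a link},\qquad A^2\hat\tau\hat\rho_a\ \text{ for a label},\qquad A^2\hat\tau\ \text{ for a site}.\tag{7}$$

The unit then doubles its own running scale, sets its backlogs to 0 and starts a new period. All units below it return to their initial scales and start new periods too. Overflows are processed after every step, in the order links, labels, site.

---
**Algorithm 1** One stage, started at $\mu$

1. Initialize each site from $z_c(\mu)$.
2. For $t=1,\dots,T$, perform one *sweep*:
   - For each region $r$ in turn, in any order, perform its region step, obtaining $\nu_r^t$, and process overflows.
   - For each site, perform its site step and process overflows.
3. Return $\frac1T\sum_t\nu^t$.
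---

A region step has *tolerance* $\zeta$ if, with the prices frozen at their values at the returned point, no distribution improves $\nu_r^\top\theta_r-\sum p^\uparrow y$ by more than $\zeta$. This is the usual stopping test of conditional gradient. A global factor can therefore perform its step with a maximization oracle, and it reports only marginals. Site steps do not access the score tables, and we assume that they are solved exactly.

### 4.3 Linear Convergence

Our main result is proved in Appendices B–D.

**Theorem 2 (rate).** *Consider any region graph with finite scores $\theta\ge0$. Let*

$$T=\lceil C_1\Lambda^3/\gamma\rceil=O\big(\epsilon^{-1}\log^4(qd/\epsilon)\big)$$

*for a sufficiently large absolute constant $C_1$. Start from any $\mu^0\in\mathcal M_L$. Obtain $\mu^{k+1}$ by running Algorithm 1 from $\mu^k$, with exact site steps and region steps of tolerance $2^{-k-1}\Theta/q$. Then, for all $k\ge0$,*

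$$f_\gamma^*-f_\gamma(\mu^k)\le2^{1-k}\,\Theta .$$

**Corollary 3.** *On a factor graph with finite scores $\theta\ge0$, a total of $O(\epsilon^{-1}\log^5(qd/\epsilon))$ such sweeps yields $\hat\mu\in\mathcal M_L$ with $f(\hat\mu)\ge(1-3\epsilon)f^*$.*

*Proof.* For $k=\lceil\log_2(2q/\epsilon)\rceil$, Theorems 1 and 2 give $f(\mu^k)\ge f_\gamma(\mu^k)\ge f^*-2\epsilon\Theta/q\ge(1-2\epsilon)f^*$. Round $\mu^k$ by Theorem 1. ∎

Table 1 compares the guarantees at equal bias. On factor graphs the leading term improves by a factor of at least $Mq$, up to logarithms.

| | Region graphs | Factor graphs |
|---|---|---|
| Euclidean terms, accelerated gradient [1] | $O(1+q\sqrt h/\alpha)$ | $O(1+Mq^2\Vert\theta\Vert_\infty/\alpha)$ |
| Eq. (4), Algorithm 1 | $\tilde O(1+(B+\Vert\theta\Vert_\infty)/\alpha)$, where $B\le q\sqrt h$ | $\tilde O(1+f^*/\alpha)$, where $f^*\le q\Vert\theta\Vert_\infty$ |

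Table 1: Passes over the model per halving of the error bound, at additive bias $\alpha$.

## 5 A Lower Bound

Call a deterministic algorithm on a factor graph *price-based* if it has the following form. Each site has a private state, initialized from the graph, $\epsilon$ and $\Theta$. When a region is visited, each of its sites supplies a convex cost on its own marginal, determined by its state. The region maximizes its expected score minus these costs, with ties broken adversarially, and reports to each site that site's marginal. At the end, each site computes its output marginal from its state. A sweep visits each region once, in any order.

The algorithm of Corollary 3, with exact steps, has this form. A standard locality argument shows that its sweep count is optimal in this class up to logarithms.

**Proposition 4.** *For $\epsilon<1/8$, a price-based algorithm that always outputs $\hat\mu\in\mathcal M_L$ with $f(\hat\mu)\ge(1-\epsilon)f^*$ needs at least $1/(4\epsilon)-3/2$ sweeps on some binary factor graph with $q=O(1/\epsilon)$.*

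*Proof.* Let $n$ be the largest even integer below $1/(2\epsilon)$. One factor is the sum of $\mathbb 1\{x_j=x_{j+1}\}$ over odd $j<n$, and another is the same sum over even $j<n$. The only nonzero unary score is $\mathbb 1\{x_1=\omega\}$, where $\omega\in\{0,1\}$. Then $f^*=\Theta=n$. Every $\hat\mu\in\mathcal M_L$ satisfies

$$n-f(\hat\mu)\ge1-\hat\mu_1(\omega)+\sum_{j<n}|\hat\mu_j(\omega)-\hat\mu_{j+1}(\omega)|\ge1-\hat\mu_n(\omega).$$

So the output must have $\hat\mu_n(\omega)>1/2$, and the final state of site $n$ must depend on $\omega$.

The local problem of each large factor separates over its pairs, and we break ties pair by pair. Dependence on $\omega$ then starts at site 1 and advances by at most two sites per sweep. Hence at least $(n-1)/2\ge1/(4\epsilon)-3/2$ sweeps are needed. ∎

## 6 Conclusion

On factor graphs with finite nonnegative scores, linear convergence at relative bias $\epsilon$ needs only $\tilde O(1/\epsilon)$ sweeps of local convex problems per halving. Our analysis uses sequential region steps, and we do not know whether simultaneous steps can achieve the same rate. The bias bound does not cover hard constraints. We have not optimized the logarithmic factors or evaluated the method experimentally.

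# Supplementary Material

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In Appendices B and C these do not depend on $C_0$.

## A Guarantees for the Objective

Call a matrix *admissible* at site $c$ if it equals $z_c(\mu)$ for some $\mu\in\mathcal S$.

**Lemma A.1.** *For $\mu\in\mathcal M_L$, the total penalty in Eq. (4) is at most $\gamma\Theta/q$. Every admissible $z$ satisfies*

$$\beta_{ra}\le2,\qquad \sum_r\sigma_{ra}\le7,\qquad \sum_a\rho_a\le2,\qquad |\ln(\tau/\lambda)|\le2\Lambda,\qquad \|z\|\le1+\epsilon .$$

*Proof.* For $\mu\in\mathcal M_L$, substitute $\rho_a=\max\{\mu_c(a),\gamma/d\}\le1$ in Eq. (3). Since $\psi\le2$ on $[0,1]$, we get $\Phi\le(1+\gamma)(1+2\gamma)\le1+4\gamma$. So each site contributes at most $\lambda\gamma e^4=\gamma\Theta/q^2$, which proves the first claim. In particular $f_\gamma^*\ge-\Theta$.

Now let $z$ be admissible. The derivative in $\rho_a$ of the expression minimized in Eq. (3) is

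$$1+\gamma+\gamma\ln\rho_a-\frac1q\sum_r\big[\gamma\beta_{ra}^2+(\beta_{ra}-\gamma)w_{ra}\big].$$

For $\rho_a\ge1$ we have $\beta_{ra}\le1$, so each bracket is at most 1 and the derivative is positive. Thus the minimizer has $\rho_a\le1$.

At the minimizer the derivative is nonnegative. Also $(\beta-\gamma)w\ge w/2-1$, as one checks separately for $\beta\ge1$ and for $0\le\beta<1$, where $w\le1$. Hence $\frac1q\sum_rw_{ra}\le4+2\gamma\le5$. This gives

$$\beta_{ra}\le1+\gamma\ln(5q)\le1+\gamma\Lambda\le2,\qquad \sum_r\sigma_{ra}\le1+4\gamma+5\le7.$$

Since $\ln\rho_a\ge-\Lambda$,

$$\Phi(z)\ \ge\ (1-\gamma\Lambda)\sum_a\rho_a\ \ge\ \frac{1-\gamma\Lambda}{1+\gamma\Lambda}\,\|z\|\ \ge\ 1-2\gamma\Lambda .\tag{8}$$

For the upper bound, $\Psi(z)\le f(\mu)-f_\gamma(\mu)\le4\Theta$. So $\tau/\lambda\le4e^4q^2/\gamma\le e^{2\Lambda}$, that is, $\Phi(z)\le1+2\gamma\Lambda$. Together with Eq. (8), this gives $|\ln(\tau/\lambda)|\le2\Lambda$, $\sum_a\rho_a\le2$, and

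$$\|z\|\le\frac{(1+\gamma\Lambda)(1+2\gamma\Lambda)}{1-\gamma\Lambda}\le1+5\gamma\Lambda=1+\epsilon .\qquad∎$$

*Proof of Theorem 1.* The first claim of Lemma A.1 gives $f_\gamma^*\ge f^*-\epsilon\Theta/q$. Since $f_\gamma^*\le\Theta$, it also gives $\mathcal M_L\subseteq\mathcal S$.

For $\mu\in\mathcal S$, each $\mu_{rc}$ is within total variation distance $\epsilon$ of $\mu_c$. Evaluating Eq. (2) at $\delta^*$ therefore gives $f_\gamma(\mu)\le f(\mu)\le f^*+\epsilon B$. Each term of $B$ is at most $\sqrt2\|\delta^*_{rc}\|_2$, and there are at most $q^2/2$ terms. Cauchy–Schwarz gives $B\le q\|\delta^*\|_2$.

Now consider a factor graph and $\mu\in\mathcal S$. For each site $i$ define

$$m_i(a)=\frac{\max_r\mu_{ri}(a)}{\|z_i(\mu)\|},\qquad \kappa_{ri}=\frac{(1+\epsilon)m_i-\mu_{ri}}\epsilon\quad(r\in N(i)).$$

These are distributions, because $\|z_i(\mu)\|\le1+\epsilon$. Set

$$\hat\mu_r=\frac{\mu_r+\epsilon\bigotimes_{i\in r}\kappa_{ri}}{1+\epsilon},$$

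leaving isolated singletons unchanged. The marginal of $\hat\mu_r$ on $i$ is $m_i$, so $\hat\mu\in\mathcal M_L$. Since $\theta\ge0$, we have $f(\hat\mu)\ge f(\mu)/(1+\epsilon)$.

Applying this to a maximizer of $f_\gamma$ gives $f_\gamma^*\le(1+\epsilon)f^*$. The lower bound follows from $\Theta/q\le f^*$. ∎

## B Strong Convexity of the Penalty

Primes mark the quantities of Eq. (5) at a second admissible point $z'$. Let $\chi(t,t')=(\sqrt t-\sqrt{t'})^2$.

For a scalar $t\ge0$ and a vector $v$, write $[t,v]=(\sqrt t,\sqrt t\,v)$. If $\|v\|_2$ and $\|v'\|_2$ are $O(1)$, then the identity $\sqrt t\,v-\sqrt{t'}v'=\sqrt t(v-v')+(\sqrt t-\sqrt{t'})v'$ gives

$$\|[t,v]-[t',v']\|_2^2\asymp\chi(t,t')+t\|v-v'\|_2^2 .\tag{9}$$

By symmetry, the multiplier $t$ may be replaced by $t'$. Define

$$\iota(z)=\Big[\tau,\ \big([\rho_a,\ ([\sigma_{ra},\beta_{ra}])_r]\big)_a\Big],\qquad H(z,z')=\|\iota(z)-\iota(z')\|_2^2 .$$

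Then $H$ is symmetric, and $H(z,z')\le2H(z,z'')+2H(z',z'')$. By Lemma A.1, Eq. (9) applies at all three levels, so

$$H(z,z')\asymp\chi(\tau,\tau')+\tau\sum_a\Big\{\chi(\rho_a,\rho_a')+\rho_a\sum_r\big[\chi(\sigma_{ra},\sigma'_{ra})+\sigma_{ra}(\beta_{ra}-\beta'_{ra})^2\big]\Big\}.\tag{10}$$

Each of the multipliers $\tau$, $\rho_a$, $\sigma_{ra}$ may independently be replaced by its primed value.

For a convex function $F$, let $D_F(z,z')=F(z)-F(z')-\nabla F(z')\cdot(z-z')$.

**Lemma B.1.** *For admissible $z,z'$ we have $\gamma H(z,z')\lesssim D_\Psi(z,z')$.*

*Proof.* Let $K(t,t')=t\ln(t/t')-t+t'$. The inequality $\ln(t/t')\ge2(1-\sqrt{t'/t})$ gives $K\ge\chi$. Since $\Psi=\gamma\tau$ and $\Phi(z)-\Phi(z')=\gamma\ln(\tau/\tau')$,

$$D_\Psi(z,z')=\gamma K(\tau',\tau)+\tau'D_\Phi(z,z').$$

Let $F(\rho,z)$ be the sum of the expressions minimized in Eq. (3). Optimality of $\rho'$ gives $\nabla_\rho F(\rho',z')\cdot(\rho-\rho')\ge0$. Therefore

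$$D_\Phi(z,z')\ge D_F\big((\rho,z),(\rho',z')\big)=\gamma\sum_a\Big\{K(\rho_a,\rho_a')+\frac{\rho_a}q\sum_rD_\psi(\beta_{ra},\beta'_{ra})\Big\}.$$

Fix a link. The triangle inequality in $\mathbb R^2$ gives

$$q\,\chi(\sigma,\sigma')\le\chi(1+2\gamma\beta,1+2\gamma\beta')+\chi(w,w')\le(\beta-\beta')^2+K(w',w)=D_\psi(\beta,\beta').$$

On $[0,2]$ the second derivative of $\psi$ is $2+w/\gamma^2\ge q\sigma$, and $\sigma$ increases with $\beta$. So also $D_\psi(\beta,\beta')\ge\frac q2\min\{\sigma,\sigma'\}(\beta-\beta')^2$. The claim follows from Eq. (10) with multipliers $\tau'$, $\rho_a$ and $\min\{\sigma_{ra},\sigma'_{ra}\}$. ∎

## C Accounting for One Stage

Fix a site and a stage whose starting matrix $z$ is admissible. Each link keeps three accounts, $P$, $Z$ and $W$. A region step adds $p^\uparrow(y)-p_{ra}$ to $P$, adds $y-z_{ra}$ to $Z$, and adds their product to $W$. A site step subtracts $p^\downarrow(y)-p_{ra}$, $y-z_{ra}$ and their product, respectively. Thus $W$ is the revenue.

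Accounts are always summed over the time interval under discussion. For a label, $W_a=\sum_rW_{ra}$. For the site, $P$ and $Z$ are matrices and $W=\sum_aW_a$.

**Lemma C.1.** *Every unit has nonnegative revenue in any initial part of any of its periods. Moreover:*

*(a) Consider a link during an initial part of a period of its label. If the link has not overflowed, then $|b|<A$ and*

$$|P|=\hat\tau\sigma|b|,\qquad |Z|=\hat\rho|b|,\qquad W=\hat\tau\hat\rho\sigma b^2 .$$

*Otherwise $W\ge A^2\hat\tau\hat\rho\sigma$ and $|P|\le3W/(A\hat\rho)$.*

*(b) Consider a label during an initial part of a period of the site. Then $\sum_r|P_{ra}|\lesssim A\Lambda\hat\tau$. If the label has not overflowed, then $\max_r|Z_{ra}|\lesssim A\Lambda\rho_a$. Otherwise $W_a\ge A^2\hat\tau\rho_a$ and $\max_r|Z_{ra}|\lesssim\Lambda W_a/(A\hat\tau)$.*

*(c) If the site overflows $J$ times in the stage, then $\|Z\|\lesssim A\Lambda(J+1)$. If $J\ge1$, then also $W\ge2^{J-1}A^2\tau$ and $\|P\|_*\lesssim\Lambda W/A$.*

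*Proof.* **One period of a link.** All three running scales are constant during such a period. Let $R=(\bar u-2A)_+$ for a region step and $R=0$ for a site step. A step with $R=0$ that changes the backlog from $b$ to $b^+$ changes the accounts $(P,Z,W)$ by

$$\Big(\pm\hat\tau\hat\sigma(b+b^+),\quad \hat\rho(b^+-b),\quad \hat\tau\hat\rho\hat\sigma\big((b^+)^2-b^2\big)\Big).$$

The sign is $+$ for a region step and $-$ for a site step. The two kinds of step alternate on every link, and the period starts with $b=0$. So all three sums telescope:

$$|P|=\hat\tau\hat\sigma|b|,\qquad |Z|=\hat\rho|b|,\qquad W=\hat\tau\hat\rho\hat\sigma b^2 .\tag{11}$$

As long as all steps have $R=0$, the link therefore overflows exactly when $|b|\ge A$.

A step with $R>0$ starts from $|b|<A$ and has $\bar u>2A$, so $b^+>A$. Its revenue exceeds the increment displayed above by

$$\hat\tau\hat\rho\big[Ru+(u-\bar u)\hat\sigma(2b+\bar u)\big]\ge\hat\tau\hat\rho Ru .$$

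Hence the link overflows, and this step is the last one of the period.

Every step ends with $|b^+|\le4A$. Indeed, running scales never fall below their initial values, so $u\ge-2$ by $\beta\le2$. This settles region steps. In a site step it gives $b^+\le b+2$. If $y=0$, then $b^+\ge b$. If $y>0$, then optimality makes $p^\downarrow(y)$ equal to a partial derivative of $\Psi$, which is nonnegative. So $\hat\tau\hat\sigma(b+b^+)\ge-p_{ra}\ge-\hat\tau\hat\sigma$. In all cases a site step has $|b^+|\le|b|+2$.

It follows that in any initial part of a period,

$$W\ge0,\qquad |Z|\le4A\hat\rho+\frac W{A\hat\tau}.\tag{12}$$

For the second bound, $Z$ differs from $\hat\rho b^+$ only if the last step is a region step with $u>3A$. In that case the difference is at most $\hat\rho u$, and $R=A$ gives $W\ge A\hat\tau\hat\rho u$.

If the period ends with an overflow of the link, then $|b^+|\ge A$, and $u\ge A$ whenever $R>0$. So

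$$|P|\le\hat\tau(\hat\sigma|b^+|+R)\le\frac W{A\hat\rho}.\tag{13}$$

Periods are nested, so nonnegativity of the revenue extends to labels and sites.

**Size of the running scales.** Before each step, every unit is below its threshold in Eq. (7). A link with $\hat\sigma>\sigma$ has overflowed at scale $\hat\sigma/2$ during the current period of its label. It has therefore earned at least $A^2\hat\tau\hat\rho\hat\sigma/2$ in that period. So the raised link scales of a label sum to at most 2. The same argument applies to the labels of the site. By Lemma A.1, before each step,

$$\sum_r\hat\sigma_{ra}\le9,\qquad \sum_a\hat\rho_a\le4 .\tag{14}$$

Since $\sigma_{ra}\ge1/q$ and $\rho_a\ge\gamma/d$, a link has $O(\Lambda)$ periods within a period of its label, and a label has $O(\Lambda)$ periods within a period of the site.

A single step changes $P$ by $O(A\hat\tau)$ in $\|\cdot\|_*$ and changes $Z$ by $O(A)$ in $\|\cdot\|$. For a site step this follows from Eq. (14) and $|b|,|b^+|\le4A$. A region step affects only one row. Its price deviations are at most $\hat\tau(9\cdot5A+A)$, and its quantity deviations are the difference of two distributions. This is where we use that regions act one at a time.

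**Part (a).** If the link has not overflowed, use Eq. (11). Otherwise its first period gives $W\ge A^2\hat\tau\hat\rho\sigma$. By Eq. (13), the periods that ended in its overflow contribute at most $W/(A\hat\rho)$ to $|P|$. The remaining period contributes at most $A\hat\tau\hat\sigma\le2W/(A\hat\rho)$.

**Part (b).** Take one period of the label, or an initial part of it. Before its last step the revenue is below $A^2\hat\tau\hat\rho_a$, so part (a) gives $\sum_r|P_{ra}|\le7A\hat\tau+3A\hat\tau$. The last step adds $O(A\hat\tau)$. Summing over the $O(\Lambda)$ periods gives the bound on $P$.

Suppose the label has overflowed $m$ times. Summing Eq. (12) over the periods of a link gives

$$\max_r|Z_{ra}|\lesssim A\Lambda\sum_{j=0}^m2^j\rho_a+\frac{W_a}{A\hat\tau}.$$

If $m=0$, then $W_a<A^2\hat\tau\rho_a$. If $m\ge1$, then $W_a\ge2^{m-1}A^2\hat\tau\rho_a$. The remaining claims follow.

**Part (c).** Before the last step of a period of the site, the revenue is below $A^2\hat\tau$. Summing part (b) over the labels gives $\|Z\|\lesssim A\Lambda$ at that time, and the last step adds $O(A)$. Part (b) also gives $\|P\|_*\lesssim A\Lambda\hat\tau$ for the period.

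Now sum over $\hat\tau=\tau,2\tau,\dots,2^J\tau$. If $J\ge1$, the last overflow gives $W\ge2^{J-1}A^2\tau$, and hence $\|P\|_*\lesssim A\Lambda2^J\tau\lesssim\Lambda W/A$. ∎

## D Convergence Rate of Algorithm 1

The next lemma shows that the revenue pays for both other accounts, up to the distance from the starting point.

**Lemma D.1.** *Let $P,Z,W$ be the accounts of a site over a stage started at an admissible $z$. If $C_0$ is large enough, then for every admissible $z'$,*

$$(z'-z)\cdot P\le\tfrac12W+O(\Lambda^3)H(z,z'),\qquad (\nabla\Psi(z')-\nabla\Psi(z))\cdot Z\le\tfrac12W+O(\Lambda^3)H(z,z').$$

*Proof.* We use two scalar facts. If $t'>4t$, then $t'\le4\chi(t,t')$. If $t'\le4t$, then $(t'-t)^2\le9t\,\chi(t,t')$.

For each inequality, the cases below partition the links into groups. Every group has nonnegative revenue. Call a contribution *paid* if it is at most $O(\Lambda/A)$ times the revenue of its group. We fix $C_0$ so that a paid contribution is at most half of that revenue.

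**First inequality.** Let $\xi=z'-z$. By Lemma A.1, $\|\xi\|\le4$ and $|\xi_{ra}|\le2\max\{\rho_a,\rho_a'\}$. If the site has overflowed, then $\xi\cdot P$ is paid, by Lemma C.1(c). Otherwise consider each label.

1. If $\rho_a'>4\rho_a$, then by Lemma C.1(b) the label contributes $O(A\Lambda\tau\rho_a')=O(A\Lambda)\,\tau\chi(\rho_a,\rho_a')$.
2. If $\rho_a'\le4\rho_a$ and the label has overflowed, then it contributes $O(A\Lambda\tau\rho_a)$. This is paid, since $W_a\ge A^2\tau\rho_a$.
3. Otherwise apply Lemma C.1(a) to each link of the label. A link that has overflowed contributes at most $8\rho_a\cdot3W_{ra}/(A\rho_a)$, which is paid. Any other link contributes at most

$$\tau\sigma_{ra}|b_{ra}\xi_{ra}|\le\tfrac12W_{ra}+\frac{\tau\sigma_{ra}\xi_{ra}^2}{2\rho_a}.$$

In the last case, $\xi_{ra}=(\rho_a'-\rho_a)\beta'_{ra}+\rho_a(\beta'_{ra}-\beta_{ra})$ gives

$$\frac{\tau\sigma_{ra}\xi_{ra}^2}{\rho_a}\lesssim\tau\sigma_{ra}\,\chi(\rho_a,\rho_a')+\tau\rho_a\sigma_{ra}(\beta_{ra}-\beta'_{ra})^2 .$$

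Summing all contributions, and using $\sum_r\sigma_{ra}\le7$ and Eq. (10), proves the first inequality.

**Second inequality.** Let $\pi=\nabla\Psi(z')-\nabla\Psi(z)$, so that $\|\pi\|_*\le7(\tau+\tau')$. Let $J$ be the number of overflows of the site.

Suppose first that $\tau'>4\tau$. By Lemma C.1(c), $\pi\cdot Z\lesssim A\Lambda\tau'(J+1)$. If $2^J\le(\tau'/\tau)^2$, then $J=O(\Lambda)$ by Lemma A.1, and the bound is $O(A\Lambda^2)\chi(\tau,\tau')$. Otherwise $J\ge1$ and

$$\tau'(J+1)\le2^{J/2}(J+1)\tau\le2^{J+1}\tau\le4W/A^2,$$

so the contribution is paid.

Now suppose that $\tau'\le4\tau$. If $J\ge1$, then $\pi\cdot Z\lesssim A\Lambda\tau(J+1)$ is paid. If $J=0$, consider each label. A label that has overflowed contributes $O(\tau\max_r|Z_{ra}|)$, which is paid by Lemma C.1(b). The links of any other label satisfy $|Z_{ra}|\lesssim A\Lambda\rho_a$ and $|\pi_{ra}|\le4\tau\max\{\sigma_{ra},\sigma'_{ra}\}$. For such a link there are three cases.

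1. If $\sigma'_{ra}>4\sigma_{ra}$, then it contributes $O(A\Lambda)\,\tau\rho_a\chi(\sigma_{ra},\sigma'_{ra})$.
2. If $\sigma'_{ra}\le4\sigma_{ra}$ and the link has overflowed, then it contributes $O(A\Lambda\tau\rho_a\sigma_{ra})$. This is paid, by Lemma C.1(a).
3. Otherwise it contributes at most

$$\rho_a|b_{ra}\pi_{ra}|\le\tfrac12W_{ra}+\frac{\rho_a\pi_{ra}^2}{2\tau\sigma_{ra}}.$$

In the last case, $\pi_{ra}=(\tau'-\tau)(\sigma'_{ra}-1/q)+\tau(\sigma'_{ra}-\sigma_{ra})$ gives

$$\frac{\rho_a\pi_{ra}^2}{\tau\sigma_{ra}}\lesssim\rho_a\sigma_{ra}\,\chi(\tau,\tau')+\tau\rho_a\,\chi(\sigma_{ra},\sigma'_{ra}).$$

Summing, and using $\sum_{r,a}\rho_a\sigma_{ra}\le14$ and Eq. (10), proves the second inequality. ∎

*Proof of Theorem 2.* Theorem 1 gives $\operatorname{gap}(\mu^0)\le2\Theta$. By induction it suffices to prove the following. If $\operatorname{gap}(\mu)\le G$ with $0<G\le2\Theta$, then a stage started at $\mu$ with tolerance $G/(4q)$ returns a point $\bar\mu$ with $\operatorname{gap}(\bar\mu)\le G/2$.

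Suppose not, and let $\mu^*$ maximize $f_\gamma$. The segment from $\mu^*$ to $\bar\mu$ contains a point $\mu'$ with $\operatorname{gap}(\mu')=G/2$. All of $\mu$, $\mu^*$ and $\mu'$ lie in $\mathcal S$.

Stack the matrices of all sites, and let $\Psi$ now denote the total penalty. Write $z,z^*,z',\bar z$ for the marginals of $\mu,\mu^*,\mu',\bar\mu$, and let $p=\nabla\Psi(z)$ and $p'=\nabla\Psi(z')$. In sweep $t$, let $(y^t,p^t)$ be the quantities and prices of the region steps, and let $(\tilde y^t,\tilde p^t)$ be those of the site steps.

The tolerance of the region steps, and the optimality of the site steps together with convexity of $\Psi$, give

$$f(\mu^*)-f(\nu^t)\le p^t\cdot(z^*-y^t)+G/4,\qquad \Psi(\tilde y^t)-\Psi(z^*)\le\tilde p^t\cdot(\tilde y^t-z^*).$$

Convexity also gives $\Psi(z')+p'\cdot(y^t-z')\le\Psi(\tilde y^t)+p'\cdot(y^t-\tilde y^t)$. Adding these three inequalities and summing over $t$,

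$$T\big[f_\gamma^*-f(\bar\mu)+\Psi(z')+p'\cdot(\bar z-z')\big]\le\frac{TG}4+\sum_t\big[(p^t-p')\cdot(z^*-y^t)-(\tilde p^t-p')\cdot(z^*-\tilde y^t)\big].\tag{15}$$

The bracket on the left equals $\operatorname{gap}(\mu')+\nabla\operatorname{gap}(\mu')\cdot(\bar\mu-\mu')$. The gap is convex and is minimized at $\mu^*$, so it is nondecreasing along the segment. Hence this bracket is at least $G/2$.

Expanding around $(z,p)$, the sum on the right of Eq. (15) equals

$$(z^*-z)\cdot P+(p'-p)\cdot Z-W,$$

with the accounts taken over all sites. We bound it by Lemma D.1, the relaxed triangle inequality for $H$, and Lemma B.1:

$$(z^*-z)\cdot P+(p'-p)\cdot Z-W\lesssim\Lambda^3\sum_c\big[H(z_c,z_c^*)+H(z_c',z_c^*)\big]\lesssim\frac{\Lambda^3}\gamma\big[D_\Psi(z,z^*)+D_\Psi(z',z^*)\big].$$

First-order optimality of $\mu^*$ gives $D_\Psi(z,z^*)\le\operatorname{gap}(\mu)\le G$ and $D_\Psi(z',z^*)\le\operatorname{gap}(\mu')=G/2$. So Eq. (15) yields $TG/4\lesssim\Lambda^3G/\gamma$. This contradicts $T\ge C_1\Lambda^3/\gamma$ when $C_1$ is large enough. ∎
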